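\documentclass[fleqn,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\Arg}{Arg}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\LG}{\mathcal{L}}

\title{Stability Intervals of High-Gain Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A high-gain predictor for an $n$-dimensional single-output system with a constant input delay is tuned through a vector gain and a scalar gain. This article determines which sets occur as the set of scalar gains that stabilize the linear part of the error dynamics. For every vector gain, stability can only be lost or recovered through oscillations whose period is at least four times the delay of the predictor. As a consequence, the set is a finite union of bounded open intervals with at most $(n-1)/2$ gaps. Conversely, every nonempty union of this kind with $g$ gaps occurs, with its exact endpoints, in every dimension $n\ge 2g+7$. The vector gain obtained by multiplicity-induced dominance is better behaved. In every dimension its set is a single interval, which contains all the scalar gains within $30\%$ of the nominal one. Without the delay, the same gain produces $(0.4125\ldots+o(1))\sqrt n$ unstable roots as $n\to\infty$.
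\end{abstract}

\section{Introduction}

Transport, communication, and computation introduce delays in the input of many control systems. A common remedy is to supply the controller with a prediction of the state. The prediction can be generated by a copy of the plant with a delayed correction term. When the delay is too long for a single copy, it is split among a cascade of sub-predictors \citep{germani2002,najafi2013}.

For uniformly observable systems, the correction term is borrowed from the high-gain observer \citep{gauthier1992}: a vector gain $L$ is dilated by a scalar gain $\lambda$. In the absence of delay, $\lambda$ has no influence on the stability of the linear part of the error dynamics. In the presence of delay, it does. \cite{ahmed2012} and \cite{lei2016} choose $L$ for the delay-free system and then require the delay to be small in relation to $\lambda$.

A different route is taken by \cite{rojas2023}, who tune $L$ for the delayed system by \emph{multiplicity-induced dominance} (MID). They compute the stabilizing values of $\lambda$ numerically for the dimensions $n\le 46$. An unexpected feature appears at $n=23$: the scalar gain can be too low, as well as too high. This observation prompts the question studied here. If the stabilizing scalar gains need not form an interval starting at zero, what can they form?

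After a change of time scale, the question concerns the stabilizing delays of a chain of integrators under delayed feedback. For a given quasipolynomial, such delays are found by following the roots that cross the imaginary axis \citep{cooke1986,michiels2014}; see \cite{niculescu2021} for a survey. In general, the number of stability intervals is not bounded in terms of the order, since an oscillator with delayed feedback can have arbitrarily many \citep{abdallah1993}. We are not aware of a bound for chains of integrators of arbitrary length, nor of a solution to the inverse problem in which the intervals are prescribed.

This contribution provides both. We first show that, on the stability boundary, the product of the frequency and the delay never exceeds $\pi/2$. It follows that a stability set with $g$ gaps requires a dimension of at least $2g+1$. We then realize any nonempty finite union of bounded open intervals of positive numbers in dimension $2g+7$. Finally, we prove that the MID gain has exactly one stability interval in every dimension, that this interval does not shrink to a point, and that the instability observed at $n=23$ is followed by a square-root growth in the number of unstable roots. All the results concern the linear part of the error dynamics.

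Section~\ref{sec:problem} states the problem and collects the classical tools. Arbitrary gains are treated in Section~\ref{sec:sets}, and the MID gain in Section~\ref{sec:mid}. Section~\ref{sec:comparison} compares the results with earlier ones. An example and some conclusions follow. The auxiliary statements are proved in the appendix.

\section{Preliminaries and Problem Formulation} \label{sec:problem}

This section defines the stability set of a predictor and recalls how characteristic roots move with the delay.

\subsection{Notation}

The imaginary unit is $j$, and $\Arg$ takes values in $(-\pi,\pi]$. For $\lambda>0$, the dilation $\Lambda_\lambda:\RE^n\to\RE^n$ multiplies the $k$th coordinate by $\lambda^k$. A polynomial or quasipolynomial is \emph{stable} if all its roots have negative real part. A root is \emph{unstable} if its real part is positive. Roots are counted with their multiplicities.

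\subsection{Problem statement}

Consider the system
\[
 \dot x(t)=Ax(t)+\varphi(x(t),u(t-h))\;,\quad y(t)=Cx(t)\;,
\]
where $h>0$, $A\in\RE^{n\times n}$ is the nilpotent Jordan block, $C=[1,0,\ldots,0]$, and $\varphi$ is triangular and globally Lipschitz in $x$, uniformly in $u$. A cascade of $N$ high-gain sub-predictors is given by
\[
 \dot{\hat x}^i(t)=A\hat x^i(t)+\Lambda_\lambda(L)\,C\left(\hat x^{i-1}(t)-\hat x^i(t-h/N)\right)+\varphi\left(\hat x^i(t),u(t-h+ih/N)\right)
\]
for $i=1,\ldots,N$, with $C\hat x^0=y$ and $L=[l_1,\ldots,l_n]^\top$. In the time scale $\lambda t$, the linear part of the error dynamics is block triangular, and every diagonal block has the characteristic quasipolynomial \citep{rojas2023}
\begin{equation} \label{eq:D}
 D_\delta^L(s)=s^n+Q(s)\eu^{-\delta s}\;,\quad Q(s)=l_1s^{n-1}+\cdots+l_n\;,\quad \delta=\lambda h/N\;.
\end{equation}

\begin{defn}
 The \emph{stability set} of $L$ is $\CS(L)=\{\delta>0 \mid D_\delta^L \text{ is stable}\}$.
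\end{defn}

The stabilizing scalar gains are thus the elements of $(N/h)\,\CS(L)$. If $\delta\notin\CS(L)$, the error dynamics are not asymptotically stable even for $\varphi=0$. If $\delta\in\CS(L)$, the proof of the main theorem of \cite{rojas2023}, which uses the vector gain only through the stability of~\eqref{eq:D}, shows that the nonlinear cascade converges for $\lambda=N\delta/h$ and $N$ large enough.

\begin{prob} \label{prob:sets}
 Characterize the sets of the form $\CS(L)$, and estimate the dimension needed to produce a given one.
\end{prob}

\begin{defn}
 A set $\CS\subset(0,\infty)$ is \emph{admissible} if it is a nonempty union of finitely many bounded open intervals. Its \emph{intervals} are its connected components, and its \emph{gaps} are the bounded connected components of $(0,\infty)\setminus\CS$.
\end{defn}

A gap may be a single point or an initial segment $(0,d]$. An admissible set with $g$ gaps has $g$ or $g+1$ intervals. The size of a stability set is immaterial, since $D_\delta^{\Lambda_\sigma(L)}(s)=\sigma^nD_{\sigma\delta}^L(s/\sigma)$ gives
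\begin{equation} \label{eq:scaling}
 \CS(\Lambda_\sigma(L))=\sigma^{-1}\CS(L)\;,\quad \sigma>0\;.
\end{equation}

\subsection{Crossing frequencies and real zeros}

Define
\[
 G(s)=-\frac{Q(s)}{s^n}\;,\quad W(\omega)=|Q(j\omega)|^2-\omega^{2n}\;,\quad \Delta(\omega)=\frac{\Arg G(j\omega)}{\omega}\;,
\]
the last one for $\omega>0$ with $G(j\omega)\neq0$. For $\omega>0$, the point $j\omega$ is a root of $D_\delta^L$ if, and only if,
\begin{equation} \label{eq:crossing}
 G(j\omega)=\eu^{j\omega\delta}\;.
\end{equation}
The positive roots of $W$ are the \emph{crossing frequencies}. Since $W$ has degree $n$ in $\omega^2$, there are at most $n$ of them.

As $\delta\ge0$ varies, the number of unstable roots can only change when a root lies on the imaginary axis \citep{michiels2014}. The set $\CS(L)$ is open and, if it is nonempty, then $D_\delta^L(0)=l_n\ne0$. Hence~\eqref{eq:crossing} has a solution $\omega>0$ at every positive boundary point of $\CS(L)$. The following rule is classical; a short proof is included in the appendix.

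\begin{lem}[\cite{cooke1986}] \label{lem:direction}
 Suppose that~\eqref{eq:crossing} holds for some $\omega,\delta>0$ with $W'(\omega)\neq0$. Then, the root $j\omega$ is simple. As $\delta$ increases, it crosses the imaginary axis from left to right if $W'(\omega)<0$, and from right to left if $W'(\omega)>0$.
\end{lem}

We also use the following part of Pontryagin's theorem.

\begin{prop}[Thm.~13.7 in \cite{bellman1963}] \label{prop:pontryagin}
 Suppose that $E(s)=s^n\eu^s+Q(s)$ is stable, and write $E(j\omega)=E_1(\omega)+jE_2(\omega)$ with $E_1$ and $E_2$ entire and real on the real axis. Then, all the zeros of $E_1$ and $E_2$ are real.
\end{prop}

\section{Stability sets of high-gain predictors} \label{sec:sets}

We first obtain the restrictions that a stability set must satisfy, and then construct gains with a prescribed stability set.

\subsection{Frequencies on the stability boundary}

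Let $\CP$ be the class of real entire functions of order less than one that have infinitely many zeros, all of them real and nonnegative. It contains $\cos\sqrt z$ and $\sin\sqrt z/\sqrt z$. The next lemma limits the polynomials that can be subtracted from a member of $\CP$ without leaving the class.

\begin{lem} \label{lem:real_zeros}
 Let $r\in\CP$ satisfy $r(0)=1$, let $\rho$ be its smallest zero, and set $\beta=-r'(0)$. Let $m\ge0$ be an integer and $P$ a real polynomial of degree less than $m$ (so $P=0$ if $m=0$). Suppose that $\Phi(z)=z^mr(z)-P(z)$ belongs to $\CP$, with zeros $z_1\le z_2\le\cdots$. Then, $z_{m+1}\le\rho$ and, if $m\ge1$,
 \[
  0\le P(z)\le\frac{2m}{(m+1)\eu\beta}\,z^{m-1}\;,\quad z\ge z_m\;.
 \]
\end{lem}

The constant is bounded independently of $m$. In combination with Proposition~\ref{prop:pontryagin}, this confines the frequency response of every stabilizing gain to a region that does not depend on $n$.

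\begin{prop} \label{prop:sector}
 For all $n\ge1$, $L\in\RE^n$, and $\delta\in\CS(L)$,
 \begin{align}
  0&\le\Re G(j\omega)\le\frac{4}{\eu\,(\omega\delta)^2} &&\text{if } \omega\delta\ge\pi/2\;, \label{eq:re}\\
  0&\le\Im G(j\omega)\le\frac{12}{\eu\,\omega\delta} &&\text{if } \omega\delta\ge\pi\;. \label{eq:im}
 \end{align}
\end{prop}

\begin{thm} \label{thm:quarter}
 Let $\delta>0$ be a boundary point of $\CS(L)$ and let $j\omega$, $\omega>0$, be a root of $D_\delta^L$. Then, $\omega\delta\le\pi/2$. In particular, $\delta=\Delta(\omega)$.
\end{thm}

\begin{proof}
 Suppose that $\omega\delta>\pi/2$ and approach $\delta$ by points of $\CS(L)$. By~\eqref{eq:crossing} and~\eqref{eq:re} we have $\cos\omega\delta\ge0$, so $\omega\delta\ge3\pi/2$. Both upper bounds of Proposition~\ref{prop:sector} now pass to the limit, and they give
 \begin{equation} \label{eq:small}
  |G(j\omega)|^2\le\left(\frac{16}{9\pi^2\eu}\right)^2+\left(\frac{8}{\pi\eu}\right)^2<0.89\;.
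 \end{equation}
 This contradicts~\eqref{eq:crossing}.
\end{proof}

In the original time scale, the period of the oscillation is at least $4h/N$. The constant is sharp, as equality holds for $n=1$.

\subsection{Designing the vector gain for a prescribed set} \label{sec:design}

We prescribe the crossing frequencies by choosing $W$, and recover $Q$ by spectral factorization. The starting point is the four-dimensional gain $L^0=[2,6,6,2]^\top$, for which
\[
 G_0(s)=-\frac{2(s+1)^3}{s^4}\;,\quad W_0(\omega)=4(1+\omega^2)^3-\omega^8\;.
\]
The derivative of $|G_0(j\omega)|$ is negative, and $W_0(1)>0$. Thus, there is a unique crossing frequency $\omega_0$, and it satisfies $\omega_0>1$ and $W_0'(\omega_0)<0$.

We append low crossing frequencies in clusters of four. Near each cluster, $G$ behaves like the denominator of a second-order Butterworth filter. Each cluster takes four dimensions and will place four endpoints.

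\begin{lem} \label{lem:synthesis}
 Let $m\ge0$ and $p\ge1$ be integers and set $n=4m+p+4$. Let $B$ be a compact set of vectors $\theta\in\RE^{4m}$ such that
 \[
  \theta_1\le\theta_2<\theta_3\le\theta_4<\cdots<\theta_{4m-1}\le\theta_{4m}<3\;.
 \]
 For all small $\epsilon>0$ and all $\theta\in B$, there exist $L\in\RE^n$ and $0<\omega_1\le\cdots\le\omega_{4m}<\omega_0$, continuous in $\theta$, with the following properties.
 \begin{enumerate}
  \item[(a)] $Q$ is stable, $\omega_i=\omega_k$ exactly when $\theta_i=\theta_k$, and, with $b=\epsilon^2/p$,
  \begin{equation} \label{eq:W}
   W(\omega)=W_0(\omega)\,(\omega^2+b^2)^p\prod_{i=1}^{4m}(\omega^2-\omega_i^2)\;.
  \end{equation}
  \item[(b)] $L\to[2,6,6,2,0,\ldots,0]^\top$, and $\omega_i\to0$ and $\Delta(\omega_i)\to\theta_i$ for $1\le i\le4m$.
  \item[(c)] For $1\le i\le 2m$, the distance from $\Delta(\omega)$ to $[\theta_{2i-1},\theta_{2i}]$ tends to zero uniformly in $\omega\in[\omega_{2i-1},\omega_{2i}]$.
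 \end{enumerate}
 The limits are taken as $\epsilon\to0$ and are uniform in $\theta\in B$.
\end{lem}

We can now solve Problem~\ref{prob:sets}.

\begin{thm}[Main result] \label{thm:main}
 \leavevmode
 \begin{enumerate}
  \item[(i)] For every $L\in\RE^n$, the set $\CS(L)$ is either empty or admissible with at most $(n-1)/2$ gaps.
  \item[(ii)] For every admissible set $\CS$ with $g$ gaps and every $n\ge4\lceil g/2\rceil+5$, there exists $L\in\RE^n$ such that $\CS(L)=\CS$.
 \end{enumerate}
 In particular, the least dimension in which $\CS$ is a stability set lies between $2g+1$ and $2g+7$.
\end{thm}

\begin{proof}[Proof of the main result]
 (i) Let $\CS(L)$ be nonempty. Since $W(0)=l_n^2>0$ and $W(\omega)\to-\infty$, the number of crossing frequencies, with multiplicities, is odd. Let $\omega$ be one of them. The bound~\eqref{eq:small} holds whenever $\delta\in\CS(L)$ and $\omega\delta\ge3\pi/2$, so $\CS(L)$ is bounded.

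 By Theorem~\ref{thm:quarter}, distinct positive boundary points have distinct crossing frequencies. The boundary is therefore finite, and $\CS(L)$ is admissible. Let $g$ be the number of gaps. A gap $[d,d']$ with $0<d<d'$ accounts for two roots of $W$. So does a gap consisting of one point: its frequency is a multiple root, for otherwise Lemma~\ref{lem:direction} would give an unstable root on one side of that point. A gap $(0,d]$, if there is one, accounts for one root, and $\sup\CS(L)$ accounts for another. Hence $W$ has at least $2g$ positive roots. Their number is odd and at most $n$, so $2g+1\le n$.

 (ii) The polynomial $s^4+2(s+1)^3$ is stable by the Routh--Hurwitz test, so $\CS(L^0)$ contains all small $\delta>0$. By part (i) and Theorem~\ref{thm:quarter}, $\CS(L^0)=(0,\delta_0)$ with $\omega_0\delta_0=\Arg G_0(j\omega_0)\le\pi/2$. In particular, $\delta_0<3$. In view of~\eqref{eq:scaling}, we may assume that $\sup\CS=\delta_0$. Set $m=\lceil g/2\rceil$ and $p=n-4m-4\ge1$, and write
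 \[
  \CS=(0,\delta_0)\setminus\bigcup_{i=1}^{2m}[d_{2i-1},d_{2i}]\;,\quad d_1\le d_2<d_3\le d_4<\cdots\le d_{4m}<\delta_0\;.
 \]
 Here, a gap $(0,d]$ is represented by $[-1,d]$, and the interval $[-3,-2]$ is added when $g$ is odd. The rest of the proof has three steps.

 \emph{Step 1: the endpoints.} Let $B$ be the compact convex set of vectors $\theta$ such that $|\theta_i-d_i|\le\eta$ for all $i$, and $\theta_{2i-1}=\theta_{2i}$ whenever $d_{2i-1}=d_{2i}$. Take $\eta>0$ so small that the strict inequalities between $d_1,\ldots,d_{4m},\delta_0$ persist on $B$, and that no $[d_{2i-1}-2\eta,d_{2i}+2\eta]$ contains the midpoint of an interval of $\CS$. Apply Lemma~\ref{lem:synthesis} and define
 \[
  \sigma=\Delta(\omega_0)/\delta_0\;,\quad \Theta_i(\theta)=\Delta(\omega_i)/\sigma\;,\quad 1\le i\le4m\;.
 \]
 By (b), $\sigma\to1$ and $\Theta(\theta)\to\theta$ uniformly. The arguments involved stay away from $\pm\pi$, so $\Theta$ is continuous. By (a), it preserves the equalities that define $B$. For small $\epsilon$, the map $\theta\mapsto d+\theta-\Theta(\theta)$ thus sends $B$ into itself, and Brouwer's theorem provides a fixed point. For the corresponding gain $L$,
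 \begin{equation} \label{eq:endpoints}
  \Delta(\omega_0)=\sigma\delta_0\;,\quad \Delta(\omega_i)=\sigma d_i\;,\quad 1\le i\le 4m\;.
 \end{equation}
 None of these numbers belongs to $\CS(L)$. By Theorem~\ref{thm:quarter} and~\eqref{eq:W}, they include all its positive boundary points. Consequently, each interval of $\sigma\CS$, the interior of each gap of $\sigma\CS$, and the half-line $(\sigma\delta_0,\infty)$ is either contained in $\CS(L)$ or disjoint from it.

 \emph{Step 2: instability outside $\sigma\CS$.} Equation~\eqref{eq:W} gives $W'(\omega_0)<0$, and $W'(\omega_{2i})>0$ whenever $d_{2i-1}<d_{2i}$. By Lemma~\ref{lem:direction}, there is an unstable root just after $\sigma\delta_0$, and just before the right endpoint of each gap with nonempty interior. Hence $\CS(L)\subset\sigma\CS$.

 \emph{Step 3: stability inside $\sigma\CS$.} Let $\delta$ be the midpoint of an interval of $\CS$. For small $\epsilon$ it belongs to the corresponding interval of $\sigma\CS$, so it suffices to show that $D_\delta^L$ is stable. Fix $\varrho\in(0,1)$ such that $|G_0(s)\eu^{-\delta s}|>2$ for $|s|=\varrho$. By (b), $G\to G_0$ uniformly for $|s|\ge\varrho$. Since $\delta\in\CS(L^0)$, the function $1-G_0(s)\eu^{-\delta s}$ is bounded away from zero on $\{\Re s\ge0,\ |s|\ge\varrho\}$. For small $\epsilon$, $D_\delta^L$ has no roots in this region.

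 On the half-disc $\{\Re s\ge0,\ |s|\le\varrho\}$, consider $Q(s)+ts^n\eu^{\delta s}$ for $t\in[0,1]$. There are no zeros for $t=0$, because $Q$ is stable. For $t>0$, a zero on the boundary satisfies $s\ne0$ and $G(s)=t\eu^{\delta s}$. This is impossible on the arc. On the diameter we may take $s=j\omega$ with $\omega>0$. Then $W(\omega)\le0$, so $\omega\in[\omega_{2i-1},\omega_{2i}]$ for some $i$. As $\omega$ is small, it follows that $\Delta(\omega)=\delta$, which contradicts (c) and the choice of $\eta$. By the argument principle, there are no zeros in the half-disc for $t=1$ either.

 We conclude that $\CS(L)=\sigma\CS$ and, by~\eqref{eq:scaling}, that $\CS(\Lambda_\sigma(L))=\CS$.
\end{proof}

The theorem also shows that adding sub-predictors to a cascade with fixed gains can destroy and restore stability according to any finite pattern.

\begin{cor} \label{cor:cascade}
 Fix $\lambda,h>0$ and a nonempty finite set $\mathcal N$ of positive integers. There exist $n$ and $L\in\RE^n$ for which the linear part of the error dynamics is exponentially stable exactly when $N\in\mathcal N$. The same is true with $N\notin\mathcal N$ in place of $N\in\mathcal N$.
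\end{cor}

\begin{rem}
 The gains constructed above have slow, lightly damped roots. They delimit what can be asserted about an arbitrary stabilizing gain, and are not proposed as a tuning rule.
\end{rem}

\section{The stability interval under dominant-pole placement} \label{sec:mid}

Let $a$ be the smallest zero of the Laguerre polynomial $\LG_n(z)=\sum_{k=0}^n\binom nk(-z)^k/k!$. The MID gain $L^\star\in\RE^n$ is the unique gain for which $D_1^{L^\star}$ has a root of multiplicity $n+1$ at $-a$. This root is dominant, so $1\in\CS(L^\star)$ \citep{rojas2022,rojas2023}. Throughout this section, $Q$, $G$, and $W$ correspond to $L^\star$. Set
\[
 c=(n+1)a\;,\quad f(t)=\LG_n(at)\eu^{-at}\;,\quad F(s)=\int_0^1f(t)\eu^{-st}\rd t\;,\quad \mu_n=F(0)\;.
\]
The Laplace transform of $f$ is $s^n/(s+a)^{n+1}$. Splitting it at $t=1$ gives the factorization used in those references,
\begin{equation} \label{eq:factorization}
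 D_1^{L^\star}(s)=(s+a)^{n+1}F(s)\;,\quad Q(s)=-(s+a)^{n+1}\int_0^\infty f(1+t)\eu^{-st}\rd t\;.
\end{equation}
The last expression, defined for $\Re s>-a$, is a polynomial of degree less than $n$ because $f(1)=0$.

Let $H(s)=(1+a/s)^{n+1}F(s)$, so that $G(s)\eu^{-s}=1-sH(s)$. The crossing condition~\eqref{eq:crossing} becomes
\begin{equation} \label{eq:crossing_H}
 H(j\omega)=-\frac{2\sin\phi}{\omega}\,\eu^{j\phi}\;,\quad \phi=\frac{(\delta-1)\omega}{2}\;.
\end{equation}
The following estimates hold in every dimension.

\begin{lem} \label{lem:estimates}
 For all $n\ge1$ we have $\sqrt2<c\le2$, $\mu_n\ge1/3$, and $|G(j\omega)|<1$ for $\omega\ge3/2$. For $0\le\omega\le3/2$,
 \[
  |F(j\omega)|\ge\mu_n\left(1-\frac{\omega^2}{32}\right)\;,\quad \left|\frac{F'(j\omega)}{F(j\omega)}\right|<0.36\;,\quad -\omega\le\Arg F(j\omega)\le0\;.
 \]
\end{lem}

Together with Theorem~\ref{thm:quarter}, they determine the crossing direction at every boundary point.

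\begin{lem} \label{lem:outward}
 Let $\delta>0$ be a boundary point of $\CS(L^\star)$ and let $j\omega$, $\omega>0$, be a root of $D_\delta^{L^\star}$. Then, $\omega\le2c/\pi$ and $(\delta-1)W'(\omega)<0$.
\end{lem}

To describe large dimensions, let $\xi=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$. The Mehler--Heine formula states that $\LG_n(z/n)\to J_0(2\sqrt z)$ locally uniformly in $\mathbb C$ \citep[Thm.~8.1.3]{szego1975}. Hence, as $n\to\infty$, $f(t)\to J_0(\xi\sqrt t)$ uniformly on $[0,1]$, and
\begin{equation} \label{eq:limits}
 c\to\xi^2/4=1.44579\ldots\;,\quad \mu_n\to\mu=2J_1(\xi)/\xi=0.43175\ldots\;.
\end{equation}

\begin{prop} \label{prop:count}
 Fix $\delta\ge0$ with $|\delta-1|>\mu$. As $n\to\infty$, the number of unstable roots of $D_\delta^{L^\star}$ is
 \[
  \frac{1+o(1)}{\pi}\sqrt{2n\log\frac{|\delta-1|}{\mu}}\;.
 \]
 In particular, $A-L^\star C$ has $(0.4125\ldots+o(1))\sqrt n$ eigenvalues with positive real part.
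\end{prop}

\begin{thm} \label{thm:mid}
 For every $n\ge1$, the set $\CS(L^\star)$ is a single interval $(\delta_n^-,\delta_n^+)$, and it contains $[0.7,1.3]$. For all sufficiently large $n$,
 \[
  0.42<1-\delta_n^-<0.44\quad\text{and}\quad 0.42<\delta_n^+-1<0.44\;.
 \]
\end{thm}

\begin{proof}
 By Lemmas~\ref{lem:direction} and~\ref{lem:outward}, there is an unstable root just after each boundary point larger than one, and just before each boundary point in $(0,1)$. Thus, no interval of $\CS(L^\star)$ begins after $\delta=1$ or ends before it. The interval containing $\delta=1$ is therefore the only one.

 At a positive boundary point, \eqref{eq:crossing_H} and Lemmas~\ref{lem:estimates} and~\ref{lem:outward} give
 \[
  |\delta-1|\ge|H(j\omega)|\ge|F(j\omega)|\ge\mu_n\left(1-\frac{c^2}{8\pi^2}\right)\;.
 \]
 The right-hand side exceeds $0.3$ for all $n$, and tends to $0.4203\ldots$ by~\eqref{eq:limits}. On the other hand, Proposition~\ref{prop:count} shows that $1\pm0.435\notin\CS(L^\star)$ for large $n$. Both endpoints are then positive and satisfy the stated bounds.
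\end{proof}

\section{Comparison with earlier results} \label{sec:comparison}

The general theory of \cite{cooke1986} assigns to each crossing frequency an infinite arithmetic progression of critical delays. Arbitrarily many of them may lie on the stability boundary, as happens for $s^2+1-k\eu^{-\delta s}$ with small $k>0$ \citep{abdallah1993}. Theorem~\ref{thm:quarter} shows that, for~\eqref{eq:D}, only the first one can. The resulting bound of $\lceil n/2\rceil$ intervals is a counterpart of the bounds known for a scalar output-feedback gain in the delay-free case \citep{gryazina2006,bu2019}. There, the parameter enters linearly and the repetition of crossings does not arise.

Two ingredients of Proposition~\ref{prop:sector} have precedents. Pontryagin's theorem has been used to compute the stabilizing gains of low-order controllers \citep{silva2002,oliveira2003}. Differentiation has been used to obtain necessary conditions for stabilizability \citep{kharitonov2005,balogh2022}. The induction in Lemma~\ref{lem:real_zeros} combines them into bounds that are uniform in the dimension. For instance, letting $\omega\to\infty$ in~\eqref{eq:re} and~\eqref{eq:im} shows that every cascade with a stable linear part satisfies
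\[
 \lambda l_1\,\frac hN\le\frac{12}{\eu}\quad\text{and}\quad \lambda^2l_2\left(\frac hN\right)^2\le\frac4\eu\;.
\]
These conditions are necessary for any tuning, whereas those of \cite{ahmed2012} and \cite{lei2016} are sufficient for particular ones.

For the MID gain, \cite{rojas2023} obtain a single interval when the crossing frequency is unique, which they find to be the case for $n\le8$, and proceed numerically up to $n=46$. Theorem~\ref{thm:mid} covers all dimensions. It shows that the relative tolerance in $\lambda$ stays bounded away from zero, in contrast with the rapidly decreasing gain margin that they report. Although Proposition~\ref{prop:count} is only asymptotic, its leading term for $\delta=0$ reaches the value two at $n\approx23.5$. This agrees with their observation that $A-L^\star C$ first fails to be Hurwitz at $n=23$.

\section{Illustrative example}

By Theorem~\ref{thm:main}, there are no gaps for $n\le2$. A gap already occurs for $n=3$. Take $L=[4,\,2,\,7.5]^\top$. The matrix $A-LC$ is Hurwitz, since the gains are positive and $l_1l_2>l_3$. We have
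\[
 W(\omega)=-\omega^6+16\omega^4-56\omega^2+56.25\;,\quad G(j\omega)=\frac{2}{\omega^2}+j\,\frac{4\omega^2-7.5}{\omega^3}\;.
\]
The three crossing frequencies are listed below, with rounded values.

\begin{center}
\begin{tabular}{cccc}
 \hline
 $\omega^2$ & $\Arg G(j\omega)$ & $\Delta(\omega)$ & direction\\
 \hline
 $2.0773$ & $0.2737$ & $0.190$ & left to right\\
 $2.3372$ & $0.5439$ & $0.356$ & right to left\\
 $11.5854$ & $1.3973$ & $0.411$ & left to right\\
 \hline
\end{tabular}
\end{center}

Thus, $\CS(L)\approx(0,0.190)\cup(0.356,0.411)$, and the bound in Theorem~\ref{thm:main}(i) is attained. The three arguments are smaller than $\pi/2$, as required by Theorem~\ref{thm:quarter}. For $\lambda h=0.4$, the linear part is stable with one predictor, unstable with two sub-predictors, and stable again with three or more.

\section{Conclusions}

The nonempty sets of scalar gains that stabilize the linear part of a high-gain predictor are exactly the finite unions of bounded open intervals of positive numbers. A set with $g$ gaps requires dimension at least $2g+1$ and is realized in dimension $2g+7$. The exact least dimension within this range remains open.

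Multiplicity-induced dominance produces a single interval, with a relative tolerance of at least $30\%$ in every dimension. In large dimensions this design depends on the delay for its stability, since removing the delay leaves a number of unstable roots of order $\sqrt n$.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lem.~\ref{lem:direction}]
 At $s=j\omega$ we have $\Im(G'/G)=-\frac{\rd}{\rd\omega}\log|G(j\omega)|$, which has the sign of $-W'(\omega)$. Hence $G'/G\ne\delta$, and the root of $G(s)=\eu^{\delta s}$ is simple. Implicit differentiation gives $(\rd s/\rd\delta)^{-1}=(G'/G-\delta)/s$, whose real part is $\Im(G'/G)/\omega$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:real_zeros}]
 By Hadamard's factorization, $\Phi'(z)/\Phi(z)=\sum_i(z-z_i)^{-1}$ for any $\Phi\in\CP$. The sum is nonreal off the real axis, negative for $z<z_1$, and has a negative derivative between its poles. Thus, $\Phi'\in\CP$, and its zeros satisfy $z_i\le z_i'\le z_{i+1}$. The factorization of $r$ also gives $\beta>0$, $r(z)\ge1$ for $z\le0$, and
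 \begin{equation} \label{eq:r}
  0\le zr(z)\le z\eu^{-\beta z}\le\frac1{\eu\beta}\;,\quad 0\le z\le\rho\;.
 \end{equation}

 We use induction on $m$. For $m=0$ we have $z_1=\rho$. Let $m\ge1$ and set $K=2m/((m+1)\eu\beta)\ge1/(\eu\beta)$. Write
 \[
  \frac{\Phi'(z)}m=z^{m-1}r_1(z)-\frac{P'(z)}m\;,\quad r_1(z)=r(z)+\frac{zr'(z)}m\;.
 \]
 Since $z^{m-1}r_1=(z^mr)'/m$, we have $r_1\in\CP$. By Rolle's theorem, its smallest zero $\rho_1$ is less than $\rho$. Moreover, $r_1(0)=1$ and $-r_1'(0)=(m+1)\beta/m$. The induction hypothesis gives $z_m\le z_m'\le\rho_1<\rho$. If $m\ge2$, it also gives
 \[
  0\le P'(z)\le K(m-1)z^{m-2}
 \]
 for $z\ge z_{m-1}'$, and hence for $z\ge z_m$. If $m=1$, then $P'=0$. By~\eqref{eq:r}, the value $P(z_m)=z_m^mr(z_m)$ lies in $[0,Kz_m^{m-1}]$. Integration from $z_m$ proves the bounds on $P$.

 Finally, $\Phi(z)$ has the sign $(-1)^m$ as $z\to-\infty$, so it is positive on $(z_m,z_{m+1})$. Since $\rho>z_m$ and $\Phi(\rho)=-P(\rho)\le0$, we must have $z_{m+1}\le\rho$.
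\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:synthesis}]
 For $k=1,\ldots,m$, let $I_k=\{4k-3,\ldots,4k\}$, let $\bar\theta_k$ be the mean of $\theta_i$ over $i\in I_k$, and set $\nu_k=(3-\bar\theta_k)^{-1/2}$. The $\nu_k$ increase with $k$. By compactness, they are bounded and uniformly separated from zero and from each other. All the estimates below are uniform on $B$. Define $\kappa_k>0$ by
 \[
  64\,\kappa_k^4\,\nu_k^{-8}\prod_{l\ne k}\left(1-\nu_l^2/\nu_k^2\right)^4=1\;,
 \]
 and introduce a coordinate $v$ near $\epsilon\nu_k$ through
 \begin{equation} \label{eq:local}
  \omega=\epsilon\nu_k\left(1+\epsilon^2\kappa_kv\right)\;.
 \end{equation}
 For $i\in I_k$, let $\omega_i$ be the point with coordinate $v_i=\epsilon\nu_k(\theta_i-\bar\theta_k)/\sqrt2$. For small $\epsilon$, the $\omega_i$ are ordered as the $\theta_i$. Define $W$ by~\eqref{eq:W} and set $U(\omega)=\omega^{2n}+W(\omega)$. This is a real even polynomial of degree $2n-2$, with leading coefficient $4+O(\epsilon^2)$. Its zeros form three groups, each located by Rouch\'e's theorem.
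 \begin{enumerate}
  \item On compact subsets of $\mathbb C\setminus\{0\}$ we have $U(\omega)/\omega^{2n-8}\to4(1+\omega^2)^3$. Three zeros tend to $j$, and three to $-j$.
  \item For $|z|\le2$ we have $U(bz)/(4b^{2p}\prod_{i=1}^{4m}\omega_i^2)\to(1+z^2)^p$, the term $\omega^{2n}$ contributing $O(\epsilon^{16+8m})$. There are $p$ zeros of the form $jb(1+o(1))$, together with their negatives.
  \item In the coordinate~\eqref{eq:local}, with complex $|v|\le2$, we have $1-\omega_i^2/\omega^2=2\epsilon^2\kappa_k(v-v_i)(1+O(\epsilon^2))$ for $i\in I_k$. The choice of $\kappa_k$ then gives
  \[
   \frac{U(\omega)}{\omega^{2n}}=1+\left(1+O(\epsilon^2)\right)\prod_{i\in I_k}(v-v_i)=1+v^4+O(\epsilon^2)\;,
  \]
  where we used $v_i=O(\epsilon)$ and $\sum_{i\in I_k}v_i=0$. For each $k$ there are four zeros at $v=(\pm1\pm j)/\sqrt2+O(\epsilon^2)$, and four more obtained from $\omega\mapsto-\omega$.
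 \end{enumerate}
 This accounts for all $6+2p+8m=2n-2$ zeros, and none is real. Let $\zeta$ range over those in the upper half-plane, and define $Q(s)=l_1\prod_\zeta(s-j\zeta)$, where $l_1>0$ and $l_1^2$ is the leading coefficient of $U$. Then, $Q$ is real, stable, and continuous in $\theta$, and $|Q(j\omega)|^2=U(\omega)$ for real $\omega$. Also, $Q(s)\to2(s+1)^3s^{n-4}$. This proves (a) and the limits of $L$ and $\omega_i$.

 It remains to compute the phase at a point~\eqref{eq:local} with real $v=O(\epsilon)$. Each $\zeta$ contributes $\arctan((\omega-\Re\zeta)/\Im\zeta)$ to the argument of $Q(j\omega)$.
 \begin{itemize}
  \item The three zeros near $j$ form a real factor tending to $(s+1)^3$. They contribute $3\omega+o(\epsilon)$.
  \item The $p$ zeros near $jb$ contribute $p\pi/2-\epsilon^2/\omega+o(\epsilon)$.
  \item The pairs near $-\epsilon\nu_l$, for all $l$, and near $\epsilon\nu_l$, for $l\ne k$, have imaginary parts $O(\epsilon^3)$ and lie at a distance of order $\epsilon$ from $\omega$. Each of these $2m-1$ pairs contributes $\pm\pi+O(\epsilon^2)$.
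  \item The pair near $\epsilon\nu_k$ contributes
  \[
   \arctan(\sqrt2v-1)+\arctan(\sqrt2v+1)+O(\epsilon^2)=\sqrt2v+O(\epsilon^2)\;.
  \]
 \end{itemize}
 The factor $-(j\omega)^{-n}$ adds $\pi-p\pi/2$ modulo $2\pi$, because $n-p$ is a multiple of four. The constant terms cancel modulo $2\pi$, and we obtain $\Arg G(j\omega)=3\omega-\epsilon^2/\omega+\sqrt2v+o(\epsilon)$. Since $3-\nu_k^{-2}=\bar\theta_k$,
 \[
  \Delta(\omega)=\bar\theta_k+\frac{\sqrt2\,v}{\epsilon\nu_k}+o(1)\;.
 \]
 Taking $v=v_i$ completes (b), and taking $v\in[v_{2i-1},v_{2i}]$ proves (c).
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:estimates}]
 Let $a=a_1<\cdots<a_n$ be the zeros of $\LG_n$, which are positive. Its coefficients give $\sum a_k^{-1}=n$ and $\sum a_k^{-2}=n(n+1)/2$. Hence $a^{-2}\le n(n+1)/2\le n/a$, which implies $\sqrt2<c\le2$ and $a\le1$.

 On $[0,1]$, the function $f(t)=\eu^{-at}\prod_k(1-ta/a_k)$ is a product of nonnegative, nonincreasing, convex functions, so it has the same three properties. From $1-\alpha t\ge(1-t)^\alpha$ for $0\le\alpha\le1$ and $\eu^{-at}\ge(1-t)^a$ we get $f(t)\ge(1-t)^c$. Thus, $\mu_n\ge1/3$. The identity
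 \[
  f(t)=-f'(1)(1-t)+\int_t^1(\tau-t)f''(\tau)\rd\tau
 \]
 shows that $f/\mu_n$ is a mixture of the probability densities $2(\tau-t)/\tau^2$ on $[0,\tau]$, with $0<\tau\le1$. Each of them has mean $\tau/3\le1/3$, and its second moment about $1/4$ is $(\tau^2-\tau)/6+1/16\le1/16$. Therefore,
 \[
  |F'(j\omega)|\le\frac{\mu_n}3\;,\quad |F(j\omega)|\ge\int_0^1f(t)\cos\left(\omega(t-\tfrac14)\right)\rd t\ge\mu_n\left(1-\frac{\omega^2}{32}\right)\;.
 \]
 For $\omega\le3/2$ the quotient is at most $128/357<0.36$. The bound on $\Arg F$ holds because the integrand lies in the convex sector of arguments $[-\omega,0]$.

 To bound $G$, write
 \[
  f(1+t)=-\ell\,t\,\eu^{-at}\prod_{k\ge2}(1-\alpha_kt)\;,\quad \alpha_k=\frac a{a_k-a}\;,\quad \ell=\eu^{-a}\prod_{k\ge2}\left(1-\frac a{a_k}\right)\le\eu^{1-c}\;.
 \]
 Laguerre's equation $z\LG_n''+(1-z)\LG_n'+n\LG_n=0$, evaluated at $a$, gives $\sum\alpha_k=(1-a)/2$. The $i$th elementary symmetric function $e_i$ of the $\alpha_k$ thus satisfies $i!\,e_i\le((1-a)/2)^i$. By~\eqref{eq:factorization},
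 \[
  Q(s)=\ell\sum_{i=0}^{n-1}(-1)^i(i+1)!\,e_i\,(s+a)^{n-1-i}\;.
 \]
 For $\omega\ge3/2$, using $(n-1)a\le2$, we obtain
 \[
  |G(j\omega)|\le\frac{\ell}{\omega}\left(1+\frac{a^2}{\omega^2}\right)^{\frac{n-1}2}\left(1-\frac{1-a}{2\omega}\right)^{-2}\le\frac32\,\eu^{1-c}\,\frac{\eu^{4a/9}}{(1+a/2)^2}\;.
 \]
 The last fraction is at most one, since $2\log(1+a/2)\ge2a\log(3/2)$ for $0\le a\le1$. Finally, $\frac32\eu^{1-\sqrt2}<0.992$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:outward}]
 We have $\delta\ne1$ and, by Lemma~\ref{lem:estimates}, $\omega<3/2$. An argument of $H(j\omega)$ is $-\chi$, where
 \begin{equation} \label{eq:chi}
  \chi=(n+1)\arctan\frac a\omega-\Arg F(j\omega)\;,\quad 2\arctan\frac{c}{2\omega}\le\chi\le\frac c\omega+\omega\;.
 \end{equation}
 The lower bound follows from the concavity of $\arctan$ and $n+1\ge2$.

 Let $R(\omega)=j\omega H(j\omega)$, so that $|G(j\omega)|=|1-R(\omega)|$. At the crossing, $R=1-\eu^{2j\phi}$, and differentiation gives
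 \[
  \frac{\rd}{\rd\omega}|G(j\omega)|^2=-4\Gamma\sin\phi\;,\quad \Gamma=\Im\left(\eu^{-j\phi}\frac{R'}R\right)\;.
 \]
 In both cases below, $\sin\phi$ has the sign of $\delta-1$. It therefore suffices to bound $\omega$ and to prove that $\Gamma>0$. From $R'/R=(n+1)/(\omega-ja)-n/\omega+jF'/F$ we get
 \begin{equation} \label{eq:Gamma}
  \Gamma\ge\frac{c\cos\phi-(\omega-na^2/\omega)\sin\phi}{\omega^2+a^2}-0.36\;.
 \end{equation}
 We will use $a\le c/2$ and $na^2\le c^2/4\le c/2$.

 Suppose that $\delta>1$. Theorem~\ref{thm:quarter} gives $0<\phi\le\pi/4-\omega/2$. By~\eqref{eq:crossing_H}, $\chi+\phi$ is an odd multiple of $\pi$, and it is positive. Hence $c/\omega\ge\pi-\phi-\omega\ge\pi/2$, that is, $\omega\le2c/\pi$. The convexity of $\tan$ on $[0,\pi/4]$ gives $\omega\tan\phi\le\omega(1-2\omega/\pi)\le\pi/8$. The fraction in~\eqref{eq:Gamma} is thus at least
 \[
  \frac1{\sqrt2}\cdot\frac{c-\pi/8}{c^2\,(4/\pi^2+1/4)}>0.43\;,
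 \]
 the minimum over $\sqrt2\le c\le2$ being attained at $c=2$.

 Suppose that $\delta<1$. Then, $0<-\phi<\omega/2<3/4$. By~\eqref{eq:crossing_H}, $\chi+\phi$ is a multiple of $2\pi$. It is positive, because~\eqref{eq:chi} gives $\chi>2\arctan(\sqrt2/3)>0.88$. Hence $c/\omega\ge2\pi-3/2>4$, so that $\omega<c/4<2c/\pi$ and $|\phi|<1/4$. The numerator in~\eqref{eq:Gamma} is at least $c\cos(1/4)-na^2/2>0.7c$. The denominator is at most $5c^2/16\le5c/8$. The fraction exceeds one, and again $\Gamma>0$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sector}]
 Replacing $L$ by $\Lambda_\delta(L)$ and $\omega$ by $\omega\delta$, we may assume that $\delta=1$. Let $z=\omega^2$, $m_1=\lfloor n/2\rfloor$, and $m_2=\lceil n/2\rceil$. We have
 \[
  \Re G(j\omega)=\frac{P_1(z)}{z^{m_1}}\;,\quad \Im G(j\omega)=\frac{\omega P_2(z)}{z^{m_2}}\;,
 \]
 where $P_1(z)=l_2z^{m_1-1}-l_4z^{m_1-2}+\cdots$ and $P_2(z)=l_1z^{m_2-1}-l_3z^{m_2-2}+\cdots$. Define
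 \[
  \Phi_1(z)=z^{m_1}\cos\sqrt z-P_1(z)\;,\quad \Phi_2(z)=z^{m_2}\frac{\sin\sqrt z}{\sqrt z}-P_2(z)\;.
 \]
 Since $E(j\omega)=(j\omega)^n(\eu^{j\omega}-G(j\omega))$, the two functions in Proposition~\ref{prop:pontryagin} are, up to sign and order, $\omega^{n-2m_1}\Phi_1(\omega^2)$ and $\omega^{n+1-2m_2}\Phi_2(\omega^2)$. The zeros of $\Phi_1$ and $\Phi_2$ are therefore real and nonnegative. Both functions have order $1/2$, so they have infinitely many zeros and belong to $\CP$. Lemma~\ref{lem:real_zeros} with $(\rho,\beta)=(\pi^2/4,1/2)$ gives~\eqref{eq:re}, which is trivial if $m_1=0$. With $(\rho,\beta)=(\pi^2,1/6)$ it gives~\eqref{eq:im}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:count}]
 The quotient
 \[
  \frac{D_\delta^{L^\star}(s)}{D_1^{L^\star}(s)}=\frac{1-G(s)\eu^{-\delta s}}{1-G(s)\eu^{-s}}=\eu^{(1-\delta)s}\left(1+T(s)\right)\;,\quad T(s)=\frac{\eu^{(\delta-1)s}-1}{sH(s)}\;,
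 \]
 is analytic in the closed right half-plane and tends to one at infinity there. By the argument principle, the number of unstable roots is $-1/\pi$ times the increment of its argument along $s=j\omega$, $0\le\omega<\infty$. Imaginary roots, if any, are bypassed on the right. Write
 \[
  T(j\omega)=M(\omega)\left(1-\frac{ja}\omega\right)^{-(n+1)}\;,\quad M(\omega)=\frac{\eu^{j(\delta-1)\omega}-1}{j\omega F(j\omega)}\;.
 \]
 The functions $F$ converge locally uniformly to an entire function $F_\infty$ with $F_\infty(0)=\mu<|\delta-1|$. We can thus fix $\bar\omega\in(0,3/2)$ such that, for large $n$ and $0\le\omega\le\bar\omega$, $\log|M|$ stays in a compact subset of $(0,\infty)$ and $M'/M$ stays bounded.

 The increment over $[\bar\omega,\infty)$ is bounded independently of $n$. For $\omega\ge3/2$ this follows from $|G(j\omega)|<1$. For the remaining segment, note that $G(s)\to\eu^s(1-s\eu^{\xi^2/(4s)}F_\infty(s))$ locally uniformly in $\mathbb C\setminus\{0\}$. The limits of $1-G(s)\eu^{-\delta s}$ and $1-G(s)\eu^{-s}$ have an essential singularity at zero, so they do not vanish identically. By Hurwitz's theorem, in a neighborhood of the segment each of the two functions is a polynomial of fixed degree times a factor that converges uniformly to a zero-free function. Its increment is therefore bounded.

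 Now consider $(0,\bar\omega]$. We have $T(j\omega)\to0$ as $\omega\to0$, and $|T(j\bar\omega)|>1$ for large $n$. The condition $|T(j\omega)|=1$ reads
 \begin{equation} \label{eq:unit}
  \frac{n+1}2\log\left(1+\frac{a^2}{\omega^2}\right)=\log|M(\omega)|\;.
 \end{equation}
 At any solution, both $a/\omega$ and $\omega$ are of exact order $n^{-1/2}$. Hence, for large $n$,
 \[
  \frac{\rd}{\rd\omega}\log|T(j\omega)|=\frac{(n+1)a^2}{\omega(\omega^2+a^2)}+O(1)>0
 \]
 at every solution, and so there is exactly one, say $\omega_*$. Before $\omega_*$ we have $\Re(1+T)>0$, and after it $\Re(1+1/T)>0$. A root at $j\omega_*$ is necessarily simple. Up to a bounded term, the total increment is thus that of the argument of $T$ over $[\omega_*,\bar\omega]$, namely $-(n+1)\arctan(a/\omega_*)+O(1)$. Since $|M(\omega_*)|\to|\delta-1|/\mu$, equation~\eqref{eq:unit} gives
 \[
  \frac a{\omega_*}=(1+o(1))\sqrt{\frac2n\log\frac{|\delta-1|}\mu}\;,
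 \]
 and the formula follows. The last claim is the case $\delta=0$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:cascade}]
 Around each point $\lambda h/N$, $N\in\mathcal N$, take a small closed interval in $(0,2\lambda h)$ that contains no other point of the sequence $\lambda h,\lambda h/2,\ldots$. Apply Theorem~\ref{thm:main}(ii) to the union of their interiors, and to the complement of their union in $(0,2\lambda h)$.
\end{proof}

\end{document}
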